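# Generalizing to every distribution: Gaussian training, shallow networks & self-correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which distribution should a model be trained on if the test distribution can be anything on a known domain? We answer this question for two-layer neural networks tested on the unit ball of $\mathbb R^d$. Our main result is a sharp, dimension-free inequality. If two networks of width $k$ and norm $L$ have mean squared difference $r$ under the standard Gaussian, then their squared difference is $O(r+(kLr)^{2/3})$ at *every* point of the ball. For ReLU networks, least squares on $n$ noisy Gaussian examples therefore has worst-case risk $O((k^2d\log n/n)^{2/3})$. Once $n$ exceeds a polynomial in $k$ and $d$, no training distribution and no learner improves on this by more than a constant factor. In contrast, every training distribution supported on the domain, including the uniform one, needs exponentially many examples. Finally, we show that two-layer targets can be self-corrected: any predictor with small Gaussian error can be turned efficiently, and without labels, into one with small worst-case error.

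## 1 Introduction

A model is trained on one distribution and is then used on inputs that nobody chose in advance. The most useful guarantee would be a small error at every point of the domain, since this covers all test distributions at once.

Loukas et al. [1] identify this worst-case risk as the ideal objective and observe that it is out of reach without assumptions. They relax it to the distributionally diverse (DD) risk, which only considers test distributions whose entropy is within $\gamma$ of the maximum. They prove that uniform training is optimal when all one knows about a classifier is its expected error. Their guarantee requires that error to be below $e^{-\gamma}$, and the optimality theorem sets aside both the model class and the sample size.

We account for both in the case of two-layer networks. Earlier results are discouraging: when examples come from the domain, small worst-case error requires exponentially many of them [2, 3, 4], even for one neuron. The closest positive results use designed queries and assume that the neurons can be told apart [5, 6]. Appendix A gives a detailed comparison.

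Our starting point is that training inputs need not lie in the domain. We test on the unit ball but train on the standard Gaussian, which gives the ball probability at most $(e/d)^{d/2}$. In high dimension, no training point will fall inside it. Section 3 shows that the Gaussian error nevertheless controls the error everywhere on the ball, with no dependence on $d$ or $\gamma$ and no separation between neurons. We then determine the minimax worst-case risk over all training distributions and learners up to universal constants. It is attained by Gaussian sampling and ordinary least squares.

Section 4 relaxes the setting in two ways. We first allow the trained model to be arbitrary, and correct its predictions by an eigenvalue computation. We then treat noisy versions of arbitrary data distributions and unknown domains.

## 2 Worst-case risk of shallow networks

Let $\mathcal X=\{x\in\mathbb R^d:|x|\le1\}$, let $u$ be the uniform distribution on $\mathcal X$, and let $g=N(0,I_d)$. The letters $c,C$ denote positive universal constants. For a target $f^*$, we consider the risks of [1] under the squared loss:
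$$r_{\rm exp}(f;p)=\mathbb E_{x\sim p}(f(x)-f^*(x))^2,\qquad r_{\rm wc}(f)=\sup_{x\in\mathcal X}(f(x)-f^*(x))^2,$$
$$r_{\rm dd}(f;\gamma)=\sup\{r_{\rm exp}(f;q):\ q\text{ is supported on }\mathcal X,\ H(q)\ge H(u)-\gamma\}.$$

If $B\subset\mathcal X$ is a ball of radius $\varrho<1$ with uniform distribution $u_B$, then
$$\min\Big\{1,\frac{\gamma}{d\log(1/\varrho)}\Big\}\,r_{\rm exp}(f;u_B)\ \le\ r_{\rm dd}(f;\gamma)\ \le\ r_{\rm wc}(f).\tag{1}$$
The first inequality holds because, by concavity, $(1-\lambda)u+\lambda u_B$ has entropy at least $H(u)-\lambda d\log(1/\varrho)$.

An *activation* is an absolutely continuous function $\sigma:\mathbb R\to\mathbb R$ with $\sigma'(t)=\beta+\mu((-\infty,t])$ almost everywhere, where $\mu$ is a finite signed measure. Its *size* is $|\beta|+|\mu|(\mathbb R)$, which bounds its Lipschitz constant. We write $\mathcal N(k,L)$ for the class of networks
$$f(x)=\sum_{j=1}^k\sigma_j(w_j\cdot x),\qquad |w_j|=1,\qquad\sum_j\operatorname{size}(\sigma_j)\le L .$$

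This includes ReLU, GELU, SiLU, softplus, sigmoid and tanh networks with arbitrary biases. For these, $L$ is the usual path norm up to a constant. Two closure properties will be useful:

- the difference of two members of $\mathcal N(k,L)$ lies in $\mathcal N(2k,2L)$;
- if $f\in\mathcal N(k,L)$ and $s>0$, then $z\mapsto f(x+sz)$ lies in $\mathcal N(k,sL)$.

For sample complexity we use the normalized ReLU class
$$\mathcal R(k)=\Big\{\sum_{j=1}^k c_j(w_j\cdot x-b_j)_+:\ |w_j|=1,\ |b_j|\le1,\ \sum_j|c_j|\le1\Big\}\subset\mathcal N(k,1).$$

## 3 Gaussian training is optimal and what it guarantees

We first bound the worst-case risk by the Gaussian expected risk. We then compare the Gaussian with every other training distribution.

### 3.1 From expected to worst-case risk

**Theorem 3.1.** *Let $F\in\mathcal N(k,L)$ and $\delta^2=\mathbb E_gF^2$. For every $x\in\mathbb R^d$,*
$$|F(x)|\le\delta+7\,e^{|x|^2/4}\,(kL\delta^2)^{1/3}.$$
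*In particular, if $f,f^*\in\mathcal N(k,L)$ and $r=r_{\rm exp}(f;g)$, then*
$$r_{\rm wc}(f)\le 2r+410\,(kLr)^{2/3}.\tag{2}$$
*Conversely, for all $d\ge2$, $k\ge3$ and $L>0$, there are ReLU networks $F\in\mathcal N(k,L)$ with arbitrarily small $\delta>0$ and $F(0)\ge\frac13(kL\delta^2)^{1/3}$.*

The proof is in Appendix B. A single neuron sees one projection of the input, and every projection of $g$ covers $[-1,1]$ well. The difficulty is that many neurons might cancel where the Gaussian has its mass and still add up inside the ball.

To rule this out, we regard $F(z-z')$ as the kernel of an operator $T$, with $z,z'\sim N(0,I/2)$. Its Hilbert–Schmidt norm is $\delta$. Its diagonal is constant, so its trace is $F(0)$. The two quantities can be compared because $T$ is close to an operator whose rank does not depend on $d$.

The theorem does not depend on how $f$ was trained. It also involves only the difference $f-f^*$, so it applies when both are obtained by adding shallow adapters to the output of the same deep model. If $f$ and $f^*$ are logits, their classifiers agree at every point of $\mathcal X$ where $f^*(x)^2$ exceeds the right side of (2).

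### 3.2 Learning from a Gaussian is minimax optimal

The learner now receives $n$ independent examples with $x_i\sim p$ and $y_i=f^*(x_i)+\xi_i$, where the noise $\xi_i\sim N(0,1)$ is independent of $x_i$.

**Theorem 3.2.**

*(a) Let $p=g$ and $n\ge2$, and let $\hat f$ minimize the training squared loss over $\mathcal R(k)$. For every $f^*\in\mathcal R(k)$,*
$$\mathbb E\,r_{\rm wc}(\hat f)\le C\Big(\frac{k^2d\log n}{n}\Big)^{2/3}.$$

*(b) Let $d\ge2$, $k\ge3$ and $n\ge(kd)^{C}$. For every distribution $p$ on $\mathbb R^d$, every learner and every $\gamma>0$, there is an $f^*\in\mathcal R(k)$ with*
$$\mathbb E\,r_{\rm dd}(\hat f;\gamma)\ge c\,\min\Big\{1,\frac{\gamma}{d\log n}\Big\}\Big(\frac{k^2d\log n}{n}\Big)^{2/3}.$$

Appendix C contains the proof. By (1), the two bounds match for the worst-case risk and for the DD risk with $\gamma\ge d\log n$, including the logarithm. For every fixed $\gamma>0$, they match in the power of $n$. The learner in (b) may know $p$, use randomness and return any function.

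The lower bound places many thin ridges through a common point. Each is too faint to locate, while their sum at that point is large.

### 3.3 Learning from within the domain is exponentially harder

Gaussian samples have norm about $\sqrt d$. The next result shows that going nearly this far from the domain is necessary. It adapts the single-neuron example of Dong et al. [2] and is proved in Appendix D.

**Proposition 3.3.** *Suppose that a learner obtains $n$ labels at points of norm at most $\rho$, where $\rho\ge1$. The points may be chosen adaptively and the labels may be noiseless. Then*
$$\sup_{f^*\in\mathcal R(1)}\mathbb E\,r_{\rm dd}(\hat f;\gamma)\ge\frac1{16}\min\Big\{1,\frac\gamma{3d}\Big\}\Big(1-n\,e^{-d/(8\rho^2)}\Big).$$

Thus, under uniform training, the DD risk stays above $c\min\{1,\gamma/d\}$ until $n$ is exponential in $d$. Reweighting the examples cannot help. Under Gaussian training, it falls below $\varepsilon$ after $\tilde O(k^2d/\varepsilon^{3/2})$ examples, for all $\gamma$ simultaneously.

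This does not contradict [1], whose theorem concerns unrestricted classifiers under the zero-one loss. It shows that the model class can change which training distribution is best.

## 4 Worst-case risk without a shallow model or a known domain

### 4.1 Approach 1: self-correction

A deep or very wide model $h$ may have tiny Gaussian error and be arbitrarily wrong on $\mathcal X$. If the target is shallow, we can repair $h$ at prediction time.

Given $x$, draw $z_1,\dots,z_N\sim N(0,I/2)$ and form the symmetric matrix
$$M_{ij}=\tfrac12\big(h(x+z_i-z_j)+h(x+z_j-z_i)\big)\quad(i\ne j),\qquad M_{ii}=0.\tag{3}$$
The corrected prediction is *minus the median eigenvalue of $M$*. The reason is that filling the diagonal with the unknown value $f^*(x)$ would make the matrix nearly low rank. Most eigenvalues of $M$ are therefore close to $-f^*(x)$.

**Theorem 4.1.** *Let $f^*\in\mathcal N(k,L)$, and let $h$ be any measurable function with $r_{\rm exp}(h;g)\le\varepsilon$, where $0<\varepsilon\le L^2/k$. Put $m=\lceil(L^2/(k\varepsilon))^{1/3}\rceil$. For any $\alpha\in(0,1)$, taking a median over repetitions of (3) yields a predictor $h^\sharp$ that, with probability at least $1-\alpha$, satisfies*
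$$r_{\rm wc}(h^\sharp)\le C\,(kL\varepsilon)^{2/3}.$$
*Each prediction uses $O(d\log(2md)+\log(1/\alpha))$ matrices of order $N=32km$, and no labels.*

We give the full construction and proof in Appendix E. The bound is optimal up to a constant. Indeed, for the networks $F$ at the end of Theorem 3.1, the model $h=0$ has Gaussian risk $\delta^2$ for both targets $F$ and $-F$. Any procedure must err by $|F(0)|$ on one of them.

Theorem 4.1 is a self-corrector in the sense of Blum et al. [7]. It upgrades any learner for $\mathcal N(k,L)$ with a Gaussian mean squared error guarantee to a worst-case learner. The cost is polynomially higher accuracy in training and polynomial work per prediction. This includes improper learners for subclasses, such as that of [8].

### 4.2 Approach 2: input noise and mixtures of scales

Loukas et al. mention input noise as a possible remedy for non-uniform data. Theorem 3.1 supports this, provided that the perturbed inputs are labeled by the target. Mixing several noise scales also removes the need to know the domain.

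**Corollary 4.2.** *Let $f,f^*\in\mathcal N(k,L)$.*

*(a) Let $p$ be any distribution on $\mathbb R^d$, let $s>0$, and put $r=r_{\rm exp}(f;p*N(0,s^2I))$. Then*
$$\mathbb E_{x\sim p}\sup_{|x'-x|\le s}(f(x')-f^*(x'))^2\le2r+410\,(kLsr)^{2/3}.$$

*(b) Let $p_\infty=\sum_{i\ge0}\frac78\,8^{-i}N(0,4^iI)$ and $r=r_{\rm exp}(f;p_\infty)$. For every distribution $q$ on $\mathbb R^d$ with finite third moment,*
$$r_{\rm exp}(f;q)\le C\,(1+\mathbb E_q|x|^3)\,\big(r+(kLr)^{2/3}\big).$$

The proof is in Appendix F. Part (a) bounds the adversarial risk of the network itself, with no smoothing at test time.

### 4.3 Pitfalls

Our results require labels outside the test domain, and the target must keep its form there. This can hold for simulators and teacher models, but it may fail for natural data. Theorem 3.2 is statistical and makes no claim that least squares is computationally efficient. Its lower bound does not cover adaptively chosen inputs.

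The restriction on the depth of the target is necessary, as in [4]. The function $(\frac14-\|x-x_0\|_1)_+$ is a ReLU network with two hidden layers and $2d+1$ neurons. Letting $x_0$ range over a maximal $\frac12$-separated subset of $\mathcal X$ gives at least $2^d$ such functions, no two of which are nonzero at the same point. A learner with $2^{d-1}$ labels, placed anywhere in $\mathbb R^d$, misses a random one with probability at least $\frac12$. If the sign is also random, its expected worst-case risk is at least $\frac1{32}$.

## 5 Conclusion

For two-layer networks, one training distribution gives generalization to every test distribution on the ball from polynomially many examples. For ReLU networks, Gaussian sampling is minimax optimal, while sampling from the domain is exponentially worse. It remains open to find the exact DD rate for small entropy gaps, and to identify conditions on deeper targets that restore a guarantee of this kind.

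## A Related work

**Choosing the training distribution.** Kiefer and Wolfowitz [9] characterized the designs that minimize worst-case prediction variance in linear models. Loukas et al. [1] treat unrestricted classifiers, and Theorem 3.2 treats a nonlinear class between these extremes. That a mismatched training distribution can help was observed in [10]. Kalavasis et al. [11] prove transfer inequalities for low-degree polynomials without bounded density ratios.

**Uniform recovery of networks.** The lower bounds of [2, 3, 4] concern samples from the domain. With designed queries, Chen et al. [12] learn shallow ReLU networks in Gaussian mean squared error, and Daniely and Granot [5] recover networks in general position from exact values. Closest to our setting, Liu [6] recovers sums of Lipschitz ridge functions uniformly on a ball. His algorithm runs in polynomial time and identifies the directions, which it assumes to be separated. Our inequality needs neither designed queries nor separation, and it applies to every network in the class that fits the data. We know of no earlier dimension-free inequality of this kind for general shallow networks, or matching minimax rate.

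**Shift-invariant spaces.** Pointwise values in a finite-dimensional shift-invariant space can be bounded by an average, at a cost depending on the dimension of that space. This idea appears in Nikolskii-type inequalities [13], in leverage bounds for Fourier-sparse functions, including under Gaussian weights [14], and in adaptive filtering [15]. It inspired our trace argument. The shifts of a ReLU network span an infinite-dimensional space, and Lemma B.1 supplies the approximation needed to handle this.

**Self-correction and smoothing.** Classical self-correctors exploit exact algebraic identities [7], also for real polynomials under the Gaussian [16]. Ours uses approximate low rank. Randomized smoothing [17] makes a predictor locally stable, whereas Theorem 4.1 recovers the value of the target.

**Other borrowed tools.** The least squares analysis in Appendix C.1 is a standard covering argument in the style of [18]. The Fourier step in Appendix C.2 follows the idea of velocity averaging [19].

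## B Proof of Theorem 3.1

We write $s_1(T)\ge s_2(T)\ge\cdots$ for singular values, $\|T\|_*$ for their sum, and $\|T\|_{\rm HS}$ for their $\ell_2$ norm. We use two standard facts about trace class operators [20]. First, $|\operatorname{tr}(ST)|\le\|T\|_*$ for unitary $S$. Second,
$$s_{i+j+1}(T+T')\le s_{i+1}(T)+s_{j+1}(T')\qquad(i,j\ge0).\tag{4}$$

Let $\nu=N(0,I/2)$, with density $\varphi(z)=\pi^{-d/2}e^{-|z|^2}$. The following lemma is proved in Appendix B.1.

**Lemma B.1.** *For $F\in\mathcal N(k,L)$ and every integer $m\ge1$, there are $\Phi_l,\Psi_l\in L^2(\nu)$ such that*
$$F(z-z')=\sum_{l\ge1}\Phi_l(z)\Psi_l(z')\quad\text{for all }z,z',$$
*and*
$$\sum_{l>2km}\mathbb E_\nu\Phi_l^2\le\frac{5L}m,\qquad\sum_{l>2km}\mathbb E_\nu\Psi_l^2\le\frac{5L}m .$$

**The nuclear norm.** Let $T$ be the operator on $L^2(\mathbb R^d)$ with kernel $\sqrt{\varphi(z)}\,F(z-z')\sqrt{\varphi(z')}$. The difference of two independent samples from $\nu$ has law $g$, so $\|T\|_{\rm HS}=\delta$. By the lemma,
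$$T=\sum_l(\sqrt\varphi\,\Phi_l)\otimes(\sqrt\varphi\,\Psi_l).$$

The first $2km$ terms form an operator of rank at most $2km$. By Cauchy–Schwarz, the nuclear norms of the remaining terms sum to at most $5L/m$. Hence (4) gives $\sum_{l>2km}s_l(T)\le5L/m$. Applying Cauchy–Schwarz to the leading singular values,
$$\|T\|_*\le\sqrt{2km}\,\delta+5L/m.$$

**The trace.** Let $S$ be the unitary shift $(S\psi)(z)=\psi(z+x)$. Taking the trace term by term,
$$\operatorname{tr}(ST)=\int\sqrt{\varphi(z+x)\varphi(z)}\,\sum_l\Phi_l(z+x)\Psi_l(z)\,dz=F(x)\,e^{-|x|^2/4}.$$
The sum and integral may be exchanged because $\sum_l\|\Phi_l\|_{L^2(\nu)}\|\Psi_l\|_{L^2(\nu)}<\infty$. It follows that, for every $m\ge1$,
$$|F(x)|\le e^{|x|^2/4}\big(\sqrt{2km}\,\delta+5L/m\big).\tag{5}$$

**The choice of $m$.** If $\delta=0$, let $m\to\infty$. Otherwise, put $m_0=(L^2/(k\delta^2))^{1/3}$.

If $m_0\ge1$, take $m=\lceil m_0\rceil\le2m_0$. The bracket in (5) is then at most $(2+5)(kL\delta^2)^{1/3}$.

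If $m_0<1$, then $L\le(kL\delta^2)^{1/3}$. The Lipschitz bounds on the individual activations give
$$|F(x)-\mathbb E_gF|\le L\sqrt{1+|x|^2}\le2Le^{|x|^2/4}.$$
Since $|\mathbb E_gF|\le\delta$, the first claim holds in this case too.

To obtain (2), apply the first claim to $f-f^*\in\mathcal N(2k,2L)$. Then use $7e^{1/4}\le9$ and $2\cdot81\cdot4^{2/3}\le410$.

**Sharpness.** Define the hat function
$$\Lambda(t)=(1-|t|)_+=(t+1)_+-2t_++(t-1)_+.$$
Let $K=\lfloor k/3\rfloor\ge k/5$, fix pairwise non-parallel unit vectors $w_1,\dots,w_K$, and set
$$F(x)=\frac{L\eta}{4K}\sum_{j=1}^K\Lambda(w_j\cdot x/\eta)\in\mathcal N(k,L).$$

Each $\Lambda(w_j\cdot x/\eta)$ has second moment at most $2\eta/\sqrt{2\pi}<0.8\eta$, and the cross moments are $O(\eta^2)$ as $\eta\to0$. For small $\eta$, therefore, $\delta^2\le L^2\eta^3/(16K)$. Since $F(0)=L\eta/4$, we get $kL\delta^2\le20F(0)^3$. ∎

### B.1 Proof of Lemma B.1

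For $s\in\mathbb R$, round $\arctan s$ toward zero to a multiple of $\pi/m$, and let $Qs$ be the tangent of the result. The map $Q$ takes at most $m$ values. By the mean value theorem, $|s-Qs|\le\frac\pi m(1+s^2)$. Put
$$\chi_s=1_{(-\infty,s)}-1_{(-\infty,Qs)}\in L^2(\mathbb R).$$
For $s\sim N(0,\frac12)$,
$$\mathbb E\|\chi_s\|_2^2=\mathbb E|s-Qs|\le\frac{3\pi}{2m}\le\frac5m.\tag{6}$$

Consider an activation $\sigma$ with measure $\mu$. For all $s,t$ and almost all $v$,
$$\sigma(s-t)-\sigma(Qs-t)=\int\chi_s(v)\,\sigma'(v-t)\,dv,$$
$$\sigma'(v-t)-\sigma'(v-Qt)=-(\mu*\chi_t)(v).$$
Subtracting the first identity at $Qt$ from the same identity at $t$ gives
$$\sigma(s-t)=\sigma(Qs-t)+\big[\sigma(s-Qt)-\sigma(Qs-Qt)\big]-\langle\chi_s,\mu*\chi_t\rangle.\tag{7}$$

Splitting according to the value of $Qs$ writes the first term as a sum of at most $m$ products of a function of $s$ and a function of $t$. Splitting according to $Qt$ does the same for the bracket. All factors grow at most linearly, so they are square integrable under a Gaussian.

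Apply (7) to each neuron, with $s=w_j\cdot z$ and $t=w_j\cdot z'$. The first two terms contribute at most $2km$ products, which we pad with zeros if necessary. With $V_j=|\mu_j|(\mathbb R)$, the remainder is the inner product in $L^2(\mathbb R)^k$ of
$$\big(V_j^{1/2}\chi_{w_j\cdot z}\big)_j\quad\text{and}\quad\big(-V_j^{-1/2}\mu_j*\chi_{w_j\cdot z'}\big)_j,$$
where entries with $V_j=0$ are set to zero.

Young's inequality gives $\|\mu_j*\chi_t\|_2\le V_j\|\chi_t\|_2$. By (6), both vectors have expected squared norm at most $5\sum_jV_j/m\le5L/m$. Their coordinates in an orthonormal basis are the required $\Phi_l,\Psi_l$ for $l>2km$. ∎

## C Proof of Theorem 3.2

### C.1 The upper bound

We may assume $n\ge d$, since $r_{\rm wc}(\hat f)\le16$ always holds.

Fix $f\in\mathcal R(k)$, and put $F=f-f^*$ and $r(f)=\mathbb E_gF^2$. Then $r(f)\le8$ and $F$ is 2-Lipschitz. The Gaussian Poincaré inequality $\operatorname{Var}G\le\mathbb E|\nabla G|^2$, applied to $G=F^2$, gives
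$$\mathbb E_gF^4\le r(f)^2+16\,r(f)\le24\,r(f).$$

The excess loss on example $i$ is $Z_i(f)=F(x_i)^2-2\xi_iF(x_i)$. Integrating over the noise, and using $e^{-t}\le1-t+t^2/2$ for $t\ge0$,
$$\mathbb Ee^{-Z_i(f)/12}=\mathbb E_ge^{-5F^2/72}\le\mathbb E_ge^{-F^2/24}\le1-\frac{r(f)}{48}.$$
Consequently,
$$\mathbb E\exp\Big(\frac{n\,r(f)}{48}-\frac1{12}\sum_iZ_i(f)\Big)\le1.\tag{8}$$

Take $n^{-2}$-nets for the coefficient vector in $\ell_1$, for each direction, and for each bias. They give a subset of $\mathcal R(k)$ with at most $(3n^2)^{k(d+2)}$ elements. Some element $\tilde f$ satisfies $|\tilde f(x)-\hat f(x)|\le2n^{-2}(1+|x|)$ for all $x$. Summing (8) over this subset and applying Jensen's inequality,
$$\mathbb E\,r(\tilde f)\le\frac{48k(d+2)\log(3n^2)}n+\frac4n\,\mathbb E\sum_iZ_i(\tilde f).$$

By the definition of $\hat f$, we have $\sum_iZ_i(\hat f)\le0$. Moreover,
$$|Z_i(\tilde f)-Z_i(\hat f)|\le2n^{-2}(1+|x_i|)\big(4(1+|x_i|)+2|\xi_i|\big),$$
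which has mean $O(1/n)$. Also, $r(\hat f)\le2r(\tilde f)+O(1/n)$. Therefore
$$\mathbb E\,r(\hat f)\le Ckd\log n/n.$$
Since $r(\hat f)\le8$, inequality (2) gives $r_{\rm wc}(\hat f)\le C(k\,r(\hat f))^{2/3}$. Jensen's inequality completes the proof. ∎

### C.2 The lower bound

Write $x=(x_1,x')\in\mathbb R\times\mathbb R^D$, where $D=d-1$, and set
$$K=\lfloor k/3\rfloor,\qquad\eta=\frac1{10}\Big(\frac{K^2D\log n}{n}\Big)^{1/3},\qquad a=\frac\eta{6K},\qquad\tau^2=\frac1{400D}.$$
If the exponent in $n\ge(kd)^C$ is large enough, then $4/n\le\eta\le n^{-1/4}$ and $\eta^{1/4}\le\tau^2$. By increasing it, we can also make $K\eta^{1/16}$ smaller than any given universal constant.

**Faint ridges.** Call $(v,b)\in\mathbb R^D\times\mathbb R$ *admissible* if
$$|v|\le1,\qquad|b|\le\tfrac12,\qquad p\{x:|x_1+v\cdot x'-b|<\eta\}\le400\eta.$$
For admissible pairs, let $\psi_{v,b}(x)=a\,\Lambda((x_1+v\cdot x'-b)/\eta)$. For all other pairs, let $\psi_{v,b}=0$.

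Each ridge uses three neurons, with normalized biases in $[-1,1]$ and total coefficient at most $4\sqrt2a/\eta\le1/K$. Thus every sum of $K$ ridges lies in $\mathcal R(k)$.

Draw $t$ uniformly from $[-\frac14,\frac14]$ and $z,v_1,\dots,v_K$ from $N(0,\tau^2I_D)$, all independently. For fixed $(t,z)$, let $\Pi_{t,z}$ be the law of
$$f^*=\sum_{j=1}^K\psi_{v_j,\,t+v_j\cdot z}.$$
All nonzero ridges in this sum peak at the point $(t,z)$. Let $P_{t,z}$ be the law of the training set when $f^*\sim\Pi_{t,z}$. We claim that
$$\mathbb E_{t,z}\operatorname{TV}(P_{t,z},P_{t+2\eta,z})\le0.1.\tag{9}$$

**Reduction to one ridge.** Let $P_0$ be the law of the training set under the zero target. Below, $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to $P_0$.

Let $1+U(v,b)$ be the density, relative to $P_0$, of the training set under the target $\psi_{v,b}$. Then $\|U(v,b)\|_1\le2$, and $U(v,b)=0$ for $|b|>\frac12$. Since $e^y\le1+2y$ on $[0,1]$,
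$$\|U(v,b)\|_2^2\le\big(\mathbb E_pe^{\psi_{v,b}^2}\big)^n\le e^{800na^2\eta}=n^{D/45}\le\eta^{-D/8}.\tag{10}$$

Put $W_z(t)=\mathbb E_vU(v,t+v\cdot z)$, where $v\sim N(0,\tau^2I_D)$. Move the $K$ ridges from $t$ to $t+2\eta$ one at a time. For fixed $(t,z)$, the other ridges are independent of the one being moved, so adding them to the labels cannot increase total variation. Hence
$$\operatorname{TV}(P_{t,z},P_{t+2\eta,z})\le\tfrac K2\,\|W_z(t)-W_z(t+2\eta)\|_1.\tag{11}$$

**Low frequencies.** Fix an even Schwartz function $\kappa$ whose Fourier transform takes values in $[0,1]$ and equals 1 on $[-1,1]$. Put $\Omega=\eta^{-1/2}$ and $\kappa_\Omega(t)=\Omega\kappa(\Omega t)$. Decompose
$$W_z=W_z^{\rm lo}+W_z^{\rm hi},\qquad W_z^{\rm lo}=\kappa_\Omega*W_z.$$
Since $\|W_z(t)\|_1\le2$ for all $t$,
$$\|W^{\rm lo}_z(t)-W^{\rm lo}_z(t+2\eta)\|_1\le4\eta\Omega\int|\kappa'|\le C\eta^{1/2}.\tag{12}$$

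**High frequencies.** Taking Fourier transforms in the scalar variable gives
$$\widehat W_z(\theta)=\mathbb E_v\,e^{i\theta v\cdot z}\,\widehat U(v,\theta).$$
Let $v'$ be an independent copy of $v$. Averaging over $z$,
$$\begin{aligned}\mathbb E_z\|\widehat W_z(\theta)\|_2^2&=\mathbb E_{v,v'}\,e^{-\theta^2\tau^2|v-v'|^2/2}\,\langle\widehat U(v,\theta),\widehat U(v',\theta)\rangle\\&\le(1+\theta^2\tau^4)^{-D/2}\,\mathbb E_v\|\widehat U(v,\theta)\|_2^2.\end{aligned}$$
Here we bounded the inner product by the mean of the two squared norms. We then used the Gaussian integral $\mathbb E_{v'}e^{-\theta^2\tau^2|v-v'|^2/2}\le(1+\theta^2\tau^4)^{-D/2}$, valid for every $v$.

For $|\theta|\ge\Omega$, the prefactor is at most $(\Omega\tau^2)^{-D}\le\eta^{D/4}$. Plancherel's theorem and (10) now give
$$\mathbb E_z\int\|W_z^{\rm hi}(t)\|_2^2\,dt\le\eta^{D/4}\,\mathbb E_v\int\|U(v,b)\|_2^2\,db\le\eta^{D/8}\le\eta^{1/8}.$$

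The random variables $t$ and $t+2\eta$ have densities bounded by 2. So the expected $\|\cdot\|_1$ norm of $W_z^{\rm hi}$ at either point is at most $\sqrt2\,\eta^{1/16}$. Together with (11) and (12), this bounds the left side of (9) by $CK\eta^{1/16}\le0.1$.

**Separation.** By Markov's inequality, each of the following events has probability at most $0.01$:

- $|z|>\frac12$;
- $|v_j|>\frac12$, for a given $j$;
- the slab of a given ridge has $p$-mass above $400\eta$.

For the last event, note that any fixed input lies in the slab with probability at most $4\eta$ over $t$. Outside these three events, the ridge is admissible. Applying Markov's inequality again, at least $K/2$ ridges are admissible with probability at least $0.94$.

Let $B$ be the ball of radius $\eta/4$ centered at $(t,z)$. It lies in $\mathcal X$ whenever $|z|\le\frac12$. Consider two experiments, in which $(t,z)$ is drawn first and $f^*$ is then drawn from $\Pi_{t,z}$ or from $\Pi_{t+2\eta,z}$, respectively.

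In the first experiment, each admissible ridge is at least $a/2$ on $B$. Thus $f^*\ge\eta/24$ on $B$ with probability at least $0.94$. In the second, $f^*=0$ on $B$.

Let $A$ be the event $\|\hat f\|_{L^2(u_B)}\ge\eta/48$. By (9), $\Pr_1(A^c)+\Pr_2(A)\ge0.9$. Subtracting the exceptional probabilities leaves at least $0.9-0.06-0.02>0.8$. So in one of the experiments, with probability more than $0.4$,
$$B\subset\mathcal X\quad\text{and}\quad r_{\rm exp}(\hat f;u_B)\ge(\eta/48)^2.$$
The result follows from (1), since $\log(4/\eta)\le\log n$, $K\ge k/5$ and $D\ge d/2$. ∎

## D Proof of Proposition 3.3

Let $f^*(x)=\pm(w\cdot x-\frac12)_+$, with a uniform sign and $w$ uniform on the sphere. Fix the randomness of the learner and any label noise. Let $x_1,\dots,x_n$ and $\hat f_0$ be its inputs and output under the zero target.

We use the spherical cap bound $\Pr(w\cdot e\ge t)\le e^{-dt^2/2}$, valid for unit vectors $e$ and $0\le t<1$ [21]. It shows that, with probability at least $1-ne^{-d/(8\rho^2)}$, the target vanishes at all the $x_i$. The learner then returns $\hat f_0$ for both signs.

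On the ball $B\subset\mathcal X$ of radius $\frac18$ centered at $\frac78w$, we have $|f^*|\ge\frac14$. The average of $r_{\rm exp}(\hat f_0;u_B)$ over the two signs is therefore at least $\frac1{16}$. Apply (1), using $\log8<3$. ∎

## E Proof of Theorem 4.1

**One test point.** Fix $x\in\mathcal X$ and let $N=32km$. Let $\lambda$ be the $(N/2)$-th largest eigenvalue of the matrix $M$ in (3). Write $\operatorname{sym}A=(A+A^\top)/2$, and define
$$A_{ij}=f^*(x+z_i-z_j),\qquad E_{ij}=1\{i\ne j\}\,(h-f^*)(x+z_i-z_j).$$
Then
$$M+f^*(x)I=\operatorname{sym}(A+E).$$

Lemma B.1, applied to $f^*(x+\cdot)$, gives $A=A_0+R$ with $\operatorname{rank}A_0\le2km$. By Cauchy–Schwarz,
$$\mathbb E\|R\|_*\le\mathbb E\sum_{l>2km}\Big(\sum_i\Phi_l(z_i)^2\Big)^{1/2}\Big(\sum_j\Psi_l(z_j)^2\Big)^{1/2}\le\frac{5LN}m.$$

Call an index $i$ *bad* if $|x\cdot z_i|>3$. This has probability at most $2e^{-9}$. By Markov's inequality, there are at most $N/16$ bad indices with probability at least $0.99$. Let $E'$ be $E$ with the bad rows and columns set to zero.

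For $i\ne j$, the point $x+z_i-z_j$ has law $N(x,I)$. The density ratio of this law to $g$, evaluated at that point, is
$$\exp\big(|x|^2/2+x\cdot(z_i-z_j)\big).$$
This is at most $e^7$ when neither index is bad. Hence $\mathbb E\|E'\|_{\rm HS}^2\le e^7N^2\varepsilon$.

Suppose there are at most $N/16$ bad indices. Then $\operatorname{sym}A_0$ and $\operatorname{sym}(E-E')$ each have rank at most $N/8$. Every matrix $T$ satisfies $s_{j+1}(T)\le\|T\|_*/j$ and $s_{j+1}(T)\le\|T\|_{\rm HS}/\sqrt j$. Apply these to $\operatorname{sym}R$ and $\operatorname{sym}E'$, respectively, with $j=N/16$. By (4),
$$s_{3N/8+1}\big(M+f^*(x)I\big)\le\Delta:=\frac{16\|R\|_*}N+\frac{4\|E'\|_{\rm HS}}{\sqrt N}.$$

Thus fewer than half of the eigenvalues of $M+f^*(x)I$ lie outside $[-\Delta,\Delta]$, which implies $|\lambda+f^*(x)|\le\Delta$. By the choice of $m$,
$$\mathbb E\Delta\le C\big(L/m+\sqrt{km\varepsilon}\big)\le C(kL\varepsilon)^{1/3}.$$
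Markov's inequality now gives $|-\lambda-f^*(x)|\le C(kL\varepsilon)^{1/3}$ with probability at least $\frac34$, after enlarging $C$.

**All test points.** Round each coordinate of $x$ toward zero to a multiple of $1/(m\sqrt d)$, and call the result $\bar x$. Then $\bar x\in\mathcal X$ and $|f^*(x)-f^*(\bar x)|\le L/m\le(kL\varepsilon)^{1/3}$. There are at most $(2m\sqrt d+1)^d$ possible values of $\bar x$.

Let $J$ be the smallest odd integer with
$$J\ge8\big(d\log(2m\sqrt d+1)+\log(1/\alpha)\big).$$
Draw and store $J$ independent tuples $(z_1,\dots,z_N)$. Define $h^\sharp(x)$ as the median of the $J$ resulting values of $-\lambda$ at $\bar x$. By Hoeffding's inequality, the median fails at a given grid point with probability at most $e^{-J/8}$. A union bound over the grid completes the proof. ∎

## F Proof of Corollary 4.2

For (a), fix $x$ and apply (2) to $f(x+s\,\cdot)$ and $f^*(x+s\,\cdot)$, which lie in $\mathcal N(k,sL)$. Then average over $x\sim p$, using the concavity of $t\mapsto t^{2/3}$.

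For (b), fix $x$ and choose $s=2^i$ with $\max\{1,|x|\}\le s<2\max\{1,|x|\}$. The definition of $p_\infty$ gives $r_{\rm exp}(f;N(0,s^2I))\le\frac87s^3r$. Part (a), with $p$ a point mass at the origin, yields
$$(f(x)-f^*(x))^2\le C\big(s^3r+s^{8/3}(kLr)^{2/3}\big)\le C(1+|x|^3)\big(r+(kLr)^{2/3}\big).$$
Integrating over $x\sim q$ proves the claim. ∎
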